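\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\mpr}{\mathbb{P}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{\it $\hookrightarrow$ Example}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{How Noisy Copies Influence Lasso Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how Lasso prediction changes when many noisy copies of the
variables are added to a design. For arbitrary designs, we express the
best achievable risk through the initial design alone, up to logarithmic
factors. It follows that copies can destroy the fast rate on every design.
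For Gaussian designs, we find the optimal tuning parameter and the minimal
prediction error with exact constants. Contrary to common advice, the
optimal tuning parameter grows with the correlation between the variables
and their copies, far beyond the standard value. At an explicit critical
correlation it drops discontinuously, and the Lasso switches from selecting
all relevant variables to selecting none. The elastic net keeps the fast
rate throughout.
\end{abstract}

\section{Introduction}
Data sets often contain many imperfect measurements of the same quantities.
Such redundancy clearly complicates variable selection, but it is widely
thought to be harmless for prediction. We show that this is not so for the
Lasso, and we compute the damage.\\

We work with the regression model
\[
Y=X\beta_0+\sigma\epsilon ,
\]
where $\epsilon$ is standard normal in $\mr^n$, $\sigma>0$, and the columns
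$X^{(1)},\dots,X^{(p)}$ of the {\it initial design} $X$ have norm $\sqrt n$.
The {\it relevant variables} are those in $J_0:=\{j:(\beta_0)_j\ne0\}$, and
$s:=|J_0|$. The {\it expanded design} $\widetilde X$ consists of the columns
of $X$ and of $m$ {\it noisy copies} of each of them,
\[
\sqrt n\,\frac{X^{(j)}+\eta N_{jk}}{\|X^{(j)}+\eta N_{jk}\|_2},
\qquad 1\le j\le p,\quad 1\le k\le m .
\]
Here $\eta>0$, and the $N_{jk}$ are standard normal vectors, independent of
one another and of $(X,\epsilon)$. The correlation between a variable and
one of its copies is close to
\[
\rho:=(1+\eta^2)^{-1/2}.
\]
The Lasso \cite{Tib96} on the expanded design and its prediction error are
\[
\tilde\beta_\lambda\in\argmin_\beta\big\{\|Y-\widetilde X\beta\|_2^2
+\lambda\|\beta\|_1\big\},\qquad
\PE(\lambda):=\|\widetilde X\tilde\beta_\lambda-X\beta_0\|_2^2 .
\]
The Lasso on the initial design is denoted by $\hat\beta_\lambda$.\\

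This model, with $m=p-1$, is Algorithm~2 of Hebiri and Lederer \cite{HL13}.
They used it to ask whether additional irrelevant variables harm the Lasso.
From simulations and upper bounds, they concluded that a suitably tuned Lasso
is hardly affected and that stronger correlations call for smaller tuning
parameters. They left open how exactly the optimal tuning parameter depends
on the correlations.\\

We answer these questions for expanded designs, and we find that both
conclusions fail in large samples. The Lasso has two options. With a
moderate tuning parameter, it replaces the variables by those copies that
best fit the noise, and it pays a slow rate. With a very large tuning
parameter, it rejects the copies, and it pays a large bias. The optimally
tuned Lasso takes the cheaper option, and nothing in between does better.\\

We recall the available bounds in Section~\ref{sec:known}, state our results
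in Section~\ref{sec:main}, and discuss them in Section~\ref{sec:disc}. All
proofs are in the Appendix.

\section{Known Bounds for Lasso Prediction}\label{sec:known}
{\it Fast rate bounds} give a prediction error of order $\sigma^2s\log p$ for
$\lambda$ of order $\sigma\sqrt{n\log p}$ under restricted eigenvalue
conditions \cite{BRT09}. Exact asymptotics are known for Gaussian designs
with a well conditioned covariance matrix \cite{CMW23}. Expanded designs are
far from well conditioned, because each variable is almost a multiple of the
average of its copies.\\

{\it Slow rate bounds} give a prediction error of at most
$2\lambda\|\beta_0\|_1$ for any design, as soon as
$\lambda\ge2\sigma\|X^T\epsilon\|_\infty$. Correlations reduce this
threshold. This fact and its refinements are behind the small tuning
parameters proposed in \cite{vdGL13,HL13,DHL17}. These results are upper
bounds, and they do not locate the best tuning parameter.\\

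{\it Lower bounds} show that fast rates can fail. Dalalyan, Hebiri and
Lederer \cite[Example~2]{DHL17} constructed a design on which every tuning
parameter leads to an error of order at least $\sqrt n$; see \cite{ZWJ17} for
other separable penalties. In their example, the Lasso fits the noise within
the convex hull of many interchangeable columns. The same mechanism drives
the first of the two options above, and this is the closest earlier work that
we know. Lower bounds in terms of compatibility constants are given in
\cite{Bel17,vdG18}.\\

{\it Modified designs} have been studied with other aims. Additional
orthonormal variables are treated in \cite{FHS17}. Carefully chosen new
features or changes of basis can improve the Lasso \cite{KKMR23,CMS25}.
Replacing the design by noisy versions has been proposed for variable
selection \cite{NZM26}. To our knowledge, neither the best prediction error
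nor the best tuning parameter was known for expanded designs.

\section{The Lasso and Noisy Copies}\label{sec:main}
We first allow for any initial design. We then turn to the Gaussian designs
simulated in \cite{HL13}, for which we obtain exact constants.

\subsection{Arbitrary Designs}
Let $X$ be fixed. We compare the risks
\[
R(\lambda):=\me\|X(\hat\beta_\lambda-\beta_0)\|_2^2
\qquad\text{and}\qquad
\widetilde R(\lambda):=\me\,\PE(\lambda),
\]
where the second expectation includes the copies. Two scales of the tuning
parameter matter,
\[
\lambda_-:=2\sigma\sqrt n\,\eta\qquad\text{and}\qquad
\lambda_+:=2\sigma\sqrt n/\eta .
\]
We set
\begin{align*}
S&:=\min_{\beta\in\mr^p}\big\{\|X(\beta-\beta_0)\|_2^2
+\lambda_-\|\beta\|_1\big\},\\
Q&:=\min\Big\{\inf_{\lambda\ge\lambda_+}R(\lambda),\ \
S+\inf_{\lambda\ge\lambda_-}R(\lambda)\Big\}.
\end{align*}
The number $S\le\lambda_-\|\beta_0\|_1$ has the form of a slow rate bound.
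The number $Q$ involves only the initial design, and its two terms are the
two options described in the introduction.

\begin{theorem}\label{thm:any}
Let $0<\eta\le1$, $\|X\beta_0\|_2^2\le B\sigma^2n$, and $L:=\log(4npm)$.
There are $c,C>0$ that depend only on $B$ such that
\[
\frac cL\,\min\Big\{Q,\ \frac{\sigma^2\min\{m,n\}}{L}\Big\}
\ \le\ \sigma^2+\inf_{\lambda>0}\widetilde R(\lambda)\ \le\
CL^{3/2}(\sigma^2+Q).
\]
\end{theorem}
\noindent Neither sparsity nor any condition on the correlations in $X$ is
needed. For $m\ge n$, the truncation on the left matters only if $Q$ is
within a logarithmic factor of the trivial level $\sigma^2n$. Apart from
this, the best risk on the expanded design is $\sigma^2+Q$ up to logarithmic
factors and an additive term $\sigma^2$. Since $Q\ge\inf_\lambda R(\lambda)$,
copies can help only by such amounts. They can harm by much more.

\begin{corollary}\label{cor:any}
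If in addition $m\ge n$ and $\|X\beta_0\|_2^2\ge\sigma^2n/B$, then
\[
\sigma^2+\inf_{\lambda>0}\widetilde R(\lambda)\ge
\frac{c\,\sigma^2}{L}\min\big\{\eta^{-2},\,\eta\sqrt n\big\}.
\]
\end{corollary}
\noindent For $\eta=n^{-1/6}$, the right side is $c\sigma^2n^{1/3}/L$. Thus,
for polynomially many columns, the fast rate is lost for {\it every} initial
design and {\it every} signal of the usual strength.

\begin{example}[Correlated Initial Design]\label{ex:corr}
Let $p=2$, let the two columns have correlation $1-2/\sqrt n$, and let
$\beta_0=(\sigma,-\sigma)^T$. Then $\inf_\lambda R(\lambda)\le2\sigma^2$. For
$\eta=1$ and large $n$, however, $Q\ge c\sigma^2\sqrt n$. If $m\ge n$, copies
with a correlation of only $1/\sqrt2$ therefore push the Lasso to the slow
rate, up to logarithmic factors.
\end{example}

\subsection{Gaussian Designs}
We now let $n\to\infty$ under the following assumption.
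\begin{description}
\item[Assumption G:] The columns of $X$ are independent standard normal
vectors, rescaled to norm $\sqrt n$ and independent of $\epsilon$. The noise
level $\sigma$, the number $s\ge1$ and the nonzero entries of $\beta_0$ are
fixed. It holds that $n\le p,m\le n^w$ for a fixed $w$, and $\eta=\eta_n$ is
bounded.
\end{description}
Let $\lambda^*$ be any minimizer of $\PE(\lambda)$ over $\lambda>0$. This is
the optimal tuning parameter of \cite{HL13}; it may depend on the data and on
$\beta_0$. The proof shows that it exists with probability tending to one. We
write $U\sim V$ if $U/V\to1$ in probability, and we define the {\it critical
noise level}
\[
\eta_c:=\Big(\frac{2s\sigma}{\sqrt n\,\|\beta_0\|_1}\Big)^{1/3}
\sqrt{2\log(mn^{-1/3})}.
\]

\begin{theorem}\label{thm:exact}
Let Assumption G hold.
\begin{enumerate}
\item[(i)] If $\liminf\eta/\eta_c>1$, then
\[
\lambda^*\sim2\sigma\sqrt n\,t_\eta\qquad\text{and}\qquad
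\PE(\lambda^*)\sim\sigma^2s\,t_\eta^2,
\]
where
\[
t_\eta^2:=2\max\Big\{\log(pm),\ \frac{1+\rho}{1-\rho}\log(m\eta^2)\Big\}.
\]
With probability tending to one, $\tilde\beta_{\lambda^*}$ selects all
relevant variables.
\item[(ii)] If $\limsup\eta/\eta_c<1$, then
$\lambda^*\sim2\sigma\sqrt{2n\log p}$ and
\[
\PE(\lambda^*)\sim2\sigma^2s\log p+
\frac{2\sigma\eta\sqrt n\,\|\beta_0\|_1}
{\sqrt{2\log\big(m/(1+\eta\sqrt n)\big)}} .
\]
With probability tending to one, $\tilde\beta_{\lambda^*}$ selects no
relevant variable.
\item[(iii)] If $\eta$ and $\kappa\in(0,1/10)$ are fixed, then, with
probability tending to one, $\PE(\lambda)\ge\sigma^2n^{\kappa/3}$ for all
$\lambda\le(1-\kappa)2\sigma\sqrt n\,t_\eta$.
\end{enumerate}
\end{theorem}
\noindent The factor $(1+\rho)/(1-\rho)$ comes from the usual dual
feasibility calculation (cf.\ \cite{Wai09}). If a variable has inner product
$t$ with the residual, in standardized units, a copy has about
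$\rho t+\sqrt{1-\rho^2}\,\xi$ with $\xi$ standard normal. The copy stays out
only if $t\ge\xi\sqrt{(1+\rho)/(1-\rho)}$. The theorem says when this price
is worth paying.

\begin{example}[Fixed Correlation]
Let $m=p-1$ as in \cite{HL13}, and fix $\rho\in(0,1)$. Then
\[
\lambda^*\sim2\sigma\sqrt{2n\log p}\;
\max\Big\{2,\frac{1+\rho}{1-\rho}\Big\}^{1/2}.
\]
This is the standard value for $p^2$ variables if $\rho\le1/3$, and it
increases without bound for larger $\rho$. The minimal tuning parameter of
\cite[Section~3.2.2]{HL13}, at any fixed confidence level, is asymptotically
at most the standard value. For $\rho>1/3$, its prediction error is therefore
at least a power of $n$ by (iii), whereas the optimum is of order $\log n$.
\end{example}

\begin{example}[Critical Correlation]
Let $\eta=x\eta_c$ for a fixed $x\ne1$. Then
\[
\PE(\lambda^*)\sim\min\{x,x^{-2}\}\,
\big(16\,s\,\sigma^4n\|\beta_0\|_1^2\big)^{1/3},
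\]
which contains no logarithm and depends neither on $p$ nor on $m$. As $x$
falls below $1$, the optimal tuning parameter drops from order $n^{2/3}$ to
order $\sqrt{n\log p}$. Since $\eta_c$ depends on $\beta_0$, no function of
the design and $\sigma$ alone gives even the order of $\lambda^*$.
\end{example}

\begin{example}[Small Samples]
The simulations in \cite{HL13} have $n=20$, $p=40$, $s=\|\beta_0\|_1=4$,
$\sigma=1$ and $\eta\le0.1$. These values give $\eta_c\approx1.8$, and the
second term in (ii) is less than five percent of the first. Asymptotic
formulas are only indicative at this size, but they suggest why the effect
was not visible.
\end{example}

\subsection{A Remedy}
The loss is caused by the Lasso and is not inherent in the design. The
elastic net \cite{ZH05} was introduced to spread the coefficients over groups
of similar variables, and this averages out the noise in the copies.

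\begin{theorem}\label{thm:enet}
Let Assumption G hold, and let $\check\beta$ minimize
\[
\|Y-\widetilde X\beta\|_2^2+4\sigma\sqrt{2n\log(pm)}\,\|\beta\|_1
+m\sqrt n\,\|\beta\|_2^2 .
\]
Then $\|\widetilde X\check\beta-X\beta_0\|_2^2=O(\log n)$ with probability
tending to one.
\end{theorem}
\noindent This estimator uses neither $\eta$ nor the knowledge of which
columns are copies. For $\eta$ of order $\eta_c$, it improves on the
optimally tuned Lasso by a factor of order $n^{1/3}/\log n$.

\section{Discussion}\label{sec:disc}
Correlations act on the tuning parameter in two ways. They reduce the largest
inner product between the noise and the columns, as stressed in \cite{HL13}.
But they also make a relevant variable harder to separate from its neighbors.
On expanded Gaussian designs with $\eta>\eta_c$, the first effect never
lowers the optimal tuning parameter, while the second can raise it by a power
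of $n$. This is consistent with the upper bounds of \cite{HL13}, but not with
the advice drawn from them.

Some questions remain open. The two sides of Theorem~\ref{thm:any} differ by
logarithmic factors. Theorem~\ref{thm:exact} does not cover growing sparsity,
correlated initial designs, or the window $\eta/\eta_c\to1$. We also have not
analyzed whether cross validation chooses the better of the two options.

\section*{Appendix}
\paragraph{Conventions}
We rescale by setting $y:=Y/\sigma$, $\mu:=X\beta_0/\sigma$,
$b^0:=\sqrt n\beta_0/\sigma$, $x_j:=X^{(j)}/\sqrt n$,
$g_{jk}:=N_{jk}/\sqrt n$ and $\lambda=2\sigma\sqrt n\,t$. From now on, $X$
has the unit columns $x_j$, and $A$ has the columns $x_j$ and
$a_{jk}:=(x_j+\eta g_{jk})/\|x_j+\eta g_{jk}\|$, where
$\|\cdot\|=\|\cdot\|_2$. Errors and risks are divided by $\sigma^2$ and viewed
as functions of $t$. The values $\lambda_-$ and $\lambda_+$ become $\eta$ and
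$1/\eta$, and $S=\min_b\{\|Xb-\mu\|^2+2\eta\|b\|_1\}$.

The Lasso with a design $Z$ minimizes $\frac12\|y-Zb\|^2+t\|b\|_1$. We call
$v$ {\it $t$-feasible} if $\|Z^Tv\|_\infty\le t$. A vector $b$ with fit $f=Zb$
and residual $r=y-f$ is a solution if and only if $r$ is $t$-feasible and
$\ip rf=t\|b\|_1$. The residual is the projection of $y$ onto the
$t$-feasible set. Hence $\|f\|,\|r\|\le\|y\|$, and $f$ is $1$-Lipschitz in $y$
and continuous in $t$. We write $e:=f-\mu$, so that $r=\epsilon-e$. Where
needed, hats refer to $X$ and tildes to $A$.

Besides elementary tail bounds and the Gaussian Poincar\'e inequality, we use
two published facts.
\begin{itemize}
\item[(F1)] For $l\le k$, the singular values of a $k\times l$ standard
normal matrix lie within $\sqrt l+u$ of $\sqrt k$ with probability at least
$1-2e^{-u^2/2}$ \cite[Theorem~II.13]{DS01}.
\item[(F2)] For fixed $Z$ and $t$, $\me\ip\epsilon f$ is the expected rank of
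the active columns of any Lasso solution \cite[Theorem~2]{TT12}.
\end{itemize}

\begin{lemma}\label{lem:comp}
Let $f$ and $r$ be the Lasso fit and residual at $t$. For every
$f'\in\mr^n$ and every $t$-feasible $v$,
\[
\|f-f'\|^2\le\|y-f'-v\|^2+2\ip{r-v}{f'} .
\]
\end{lemma}
\begin{proof}
We have $\ip{r-v}{f}\ge0$ and $r-v=(y-f'-v)-(f-f')$. Therefore
$\|f-f'\|^2\le\ip{y-f'-v}{f-f'}+\ip{r-v}{f'}$. The first term on the right is
at most $\frac12\|y-f'-v\|^2+\frac12\|f-f'\|^2$.
\end{proof}

\begin{lemma}\label{lem:df}
Fix a design with $N$ columns and $t>0$. Let $b$ be a Lasso solution with
linearly independent active columns (an extreme point of the solution set),
and let $R:=\me\|e\|^2$. Then
\[
D:=\me\ip\epsilon f=\me\|b\|_0\le4R\log(4N)+2\sqrt R .
\]
Moreover, $\bar r:=\me r$ is $t$-feasible, $\|\bar r\|^2\le R$, and
$\Gamma:=t\|b\|_1-\ip{\bar r}{f}$ satisfies $\Gamma\ge0$ and
$\me\Gamma\le D$.
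\end{lemma}
\begin{proof}
The equality is (F2). Let $P_I$ project onto the span of $\mu$ and the
columns in $I$, and let
$U:=\max_I\{\|P_I\epsilon\|^2-4|I|\log(4N)\}$. Then
\[
\me\exp(U/4)\le\sum_{k\ge0}N^k2^{(k+1)/2}(4N)^{-k}\le\exp(1),
\]
so $\me U\le4$. With $I$ the support of $b$, we have $e=P_Ie$, and hence
$D^2=(\me\ip{P_I\epsilon}{e})^2\le(4D\log(4N)+4)R$. This gives the bound on
$D$. The feasible set is convex, so $\bar r$ is feasible and $\Gamma\ge0$.
Finally, $\bar r=-\me e$ and
$\me\Gamma=\me\ip{r-\bar r}{f}=D-\me\|e-\me e\|^2$.
\end{proof}

\subsection*{Proofs for Arbitrary Designs}
In this part, constants depend only on $B$. We write
$a_{jk}=\cos\theta_{jk}\,x_j+\sin\theta_{jk}\,u_{jk}$, where $u_{jk}$ is the
normalized projection of $g_{jk}$ onto $x_j^\perp$. For a coefficient vector
$b$ of $A$, the part that belongs to the copies is $b_{\rm cop}$.

\begin{lemma}\label{lem:geo}
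There are $c_0>0$ and $C_0,C_1\ge2$ with the following property. Let
$\eta\le1$ and $n\ge C_0L$, and let $r$ be a function of $\epsilon$ with
$\|r\|\le\|y\|$. With probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(a)] All angles $\theta=\theta_{jk}$ lie in $(0,\pi/2)$ and satisfy
$2\eta/7\le\sin\theta\le4\eta$ and $\eta/7\le\tan(\theta/2)\le2\eta$.
\item[(b)] $|\ip{u_{jk}}{r}|\le C_1\sqrt L$ for all $j,k$.
\item[(c)] If $\|b\|_0\le c_0n/L$ and $e=Ab-\mu$, then
$\eta\|b_{\rm cop}\|\le6\|e\|$, and there is $b^\circ\in\mr^p$ with
$\|b^\circ\|_1\le2\|b\|_1$ and $\|Xb^\circ-\mu\|\le5\|e\|$.
\item[(d)] Suppose also $m\ge C_0L$. For every $j$, either sign, and every
$e$ with $\|e\|^2\le c_0\min\{m,n\}$, some $k$ satisfies
$\pm\ip{u_{jk}}{\epsilon-e}\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Except with probability $Cpm\exp(-cn)$, each $g_{jk}$ has a component of
size at most $1/2$ along $x_j$ and a component of norm in $[1/2,2]$
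orthogonal to it. Then $\theta\in(0,\pi/2)$ and
$\eta/3\le\tan\theta\le4\eta$, which implies (a). Also,
$1/2\le\|x_j+\eta g_{jk}\|\le3$.

(b) We have $\|y\|\le(\sqrt B+2)\sqrt n$ except with probability
$\exp(-n/2)$. Given $\epsilon$, each $u_{jk}$ is uniform on the unit sphere
of $x_j^\perp$. Apply the tail bound on the sphere and a union bound.

(c) Write $Ab=Xb^\circ+\sum\gamma_{jk}g_{jk}$ with
$\gamma_{jk}=\eta b_{jk}/\|x_j+\eta g_{jk}\|$. Then
$\|b^\circ\|_1\le2\|b\|_1$. Fix the support of $b$, and let $V$ be spanned by
$\mu$ and by those $x_j$ that are in the support or have a copy in it. This
space does not depend on the $g_{jk}$, and its dimension is at most
$1+c_0n/L$. By (F1), except with probability $4\exp(-n/32)$, all $\gamma$
with this support satisfy
\[
\Big\|\sum\gamma_{jk}g_{jk}\Big\|\le2\|\gamma\|,\qquad
\operatorname{dist}\Big(\sum\gamma_{jk}g_{jk},V\Big)\ge\|\gamma\|/2 .
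\]
There are at most $\exp(c_0n)$ supports, so for small $c_0$ this holds for
all of them. The distance is at most $\|e\|$. Hence $\|\gamma\|\le2\|e\|$,
and both claims follow.

(d) Use only the first $m':=\min\{m,n\}$ copies. Except with probability
$p\exp(-cn)$, the projection of $\epsilon$ onto each $x_j^\perp$ has norm at
least $\sqrt n/2$. Given such an $\epsilon$, the events
$\pm\ip{u_{jk}}{\epsilon}\ge1$ are independent in $k$ and have probability at
least some $c'>0$. Except with probability $2p\exp(-cm')$, at least $c'm'/2$
of them occur for each $j$ and each sign. By (F1) and the proof of (a), the
matrices $(u_{j1},\dots,u_{jm'})$ have operator norm at most $6$, except with
probability $Cpm\exp(-cn)$. Thus at most $144\|e\|^2<c'm'/2$ indices $k$ have
$|\ip{u_{jk}}{e}|>1/2$.

For large $C_0$ and $C_1$, the exceptional probabilities sum to at most
$n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
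{\it Upper bound.} If $n<C_0L$, let $t\to\infty$ and use $\|\mu\|^2\le Bn$.
Otherwise Lemma~\ref{lem:geo} applies. Its exceptional event contributes at
most $C$ to $\widetilde R$, by the Cauchy--Schwarz inequality and
$\|\tilde e\|\le\|y\|+\|\mu\|$. Let $D,\bar r,\Gamma$ be as in
Lemma~\ref{lem:df} for the initial Lasso at $t$, so that
$D\le CL(1+R(t))$.

First, let $t\ge1/\eta$ and $H:=7C_1\sqrt L$. Apply Lemma~\ref{lem:comp} to
the initial Lasso at $Ht$, with $f'=\hat f_t$ and
$v=\hat r_t+(H-1)\bar r$. This gives
\[
\|\hat f_{Ht}-\hat f_t\|^2\le(H-1)^2\|\bar r\|^2+2(H-1)\Gamma ,
\]
and so $R(Ht)\le CL^{3/2}(1+R(t))$. By (a) and (b) with $r=\hat r_{Ht}$,
\[
|\ip{a_{jk}}{\hat r_{Ht}}|\le Ht\cos\theta_{jk}
+Ht\sin\theta_{jk}\tan(\theta_{jk}/2)=Ht .
\]
The initial and the expanded fits at $Ht$ then coincide. Hence
$\widetilde R(Ht)\le CL^{3/2}(1+R(t))$.

Second, let $t\ge\eta$ and $t':=t+4C_1\eta\sqrt L$. By (a) and (b),
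$\hat r_t$ is $t'$-feasible for $A$. Lemma~\ref{lem:comp} with $f'=\hat f_t$
and $v=\hat r_t$ yields
\begin{equation}\label{eq:sand}
\|\tilde f_{t'}-\hat f_t\|^2\le2(t'-t)\|\hat b_t\|_1 .
\end{equation}
Let $b$ attain $S$, and set $d:=\mu-Xb$. Feasibility gives
$t\|\hat b_t\|_1-t\|b\|_1\le\ip{\epsilon-\hat e_t}{\hat e_t+d}$. The mean of
the right side is at most $D+\|d\|^2/4$. Multiplying by $\eta/t\le1$, we get
$\eta\,\me\|\hat b_t\|_1\le D+S$. Hence
$\widetilde R(t')\le CL^{3/2}(1+R(t)+S)$.

{\it Lower bound.} Fix $t$ and set $P:=1+\widetilde R(t)$. We may assume
$P\le c_1\min\{m,n\}/L^2$ for a small $c_1>0$, and we must show $Q\le CLP$.
In particular, $\min\{m,n\}\ge C_0L$. Apply Lemma~\ref{lem:df} to the
expanded Lasso conditionally on the copies, so that now
$\bar r=\me[\tilde r\mid A]$. By Markov's inequality, there is an event of
probability at least $1/2$ on which
\[
\|\tilde e\|^2\le20P,\quad\|\bar r\|^2\le20P,\quad
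\|\tilde b\|_0\le CLP,\quad\Gamma\le CLP,
\]
and on which Lemma~\ref{lem:geo} holds with $r=\hat r_{7t}$. We work on this
event. For small $c_1$, (c) and (d) apply to $\tilde b$ and $\tilde e$. By
(c),
\begin{equation}\label{eq:mass}
\eta\|\tilde b_{\rm cop}\|_1\le6\|\tilde b\|_0^{1/2}\|\tilde e\|
\le C\sqrt L\,P .
\end{equation}
Apply Lemma~\ref{lem:comp} to the initial Lasso at $7t$, with $f'=\tilde f$
and $v=\tilde r+6\bar r$. By (a) and (b),
$\ip{\hat r_{7t}}{\tilde f}\le7t\|\tilde b\|_1
+4C_1\eta\sqrt L\|\tilde b_{\rm cop}\|_1$. Therefore
\[
\|\hat f_{7t}-\tilde f\|^2\le36\|\bar r\|^2+12\Gamma
+8C_1\eta\sqrt L\,\|\tilde b_{\rm cop}\|_1\le CLP .
\]
So $\|\hat e_{7t}\|^2\le CLP$ with probability at least $1/2$. The variable
$\|\hat e_{7t}\|$ is $1$-Lipschitz in $\epsilon$ and thus has variance at
most one. It follows that $R(7t)\le CLP$.

Next, use (d) with the sign of $\ip{x_j}{\tilde r}$. For each $j$, there is a
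$k$ with
\begin{equation}\label{eq:push}
t\ge|\ip{x_j}{\tilde r}|\cos\theta_{jk}+\tfrac12\sin\theta_{jk}.
\end{equation}
In particular, $7t\ge\eta$. If $t\ge1/(4\eta)$, then $Q\le R(7t)$ and we are
done. If $t<1/(4\eta)$, then \eqref{eq:push} and (a) exclude
$|\ip{x_j}{\tilde r}|=t$, so only copies are active. Now (c) and
\eqref{eq:mass} give
$S\le25\|\tilde e\|^2+4\eta\|\tilde b_{\rm cop}\|_1\le C\sqrt L\,P$. Hence
$Q\le S+R(7t)\le CLP$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
The minimum in the claim is at most $n^{1/3}$. So the claim is trivial unless
$L\le n^{2/3}$ and $\eta^{-2}\ge CL$, and it suffices to bound $Q$. Since
$\|Xb\|\le\|b\|_1$, we have
$S\ge\min\{\|\mu\|^2/4,\eta\|\mu\|\}\ge c\eta\sqrt n$. For $t\ge1/\eta$,
either $\hat f_t=0$ or $\|\hat e_t\|\ge t-\|X^T\epsilon\|_\infty$. The last
quantity is at least $1/(2\eta)$ with probability at least $1/2$. Hence
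$R(t)\ge c\min\{n,\eta^{-2}\}$.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:corr}]
The first claim follows by letting $t\to0$. In suitable coordinates,
$x_{1,2}=(\sqrt{1-\nu^2},\pm\nu)$ and $\mu=(0,2/\nu)$ with $\nu=n^{-1/4}$.
Let $t\ge1$. If the two Lasso coefficients have opposite signs, then
$|\hat r_2|=t/\nu$, and so $\|\hat e\|\ge1/\nu-|\epsilon_2|$. Otherwise, the
fit lies in the double cone spanned by $x_1$ and $x_2$, whose distance from
$\mu$ is $2\sqrt{1-\nu^2}/\nu$. In both cases, the error is of order at least
$n^{1/4}$ with high probability. Thus $R(t)\ge c\sqrt n$.
\end{proof}

\subsection*{Proofs for Gaussian Designs}
In this part, $n$ is large, constants may depend on the fixed quantities in
Assumption~G, $h:=1/\log n$, and $\bar\Phi$ is the standard normal tail
function. The shift in the next proof is the idea behind the
anti-concentration bounds of \cite{CCK15}.

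\begin{lemma}\label{lem:count}
Let $V=\max_l\ip{v_l}{g}$, where $g$ is standard normal and the $v_l$ are at
most $4n^w$ distinct unit vectors. Take at most $n^w$ independent copies of
$V$, and let $N(u)$ count those that are at least $u$. With probability at
least $1-n^{-2w}$,
\[
N(u-7h)\le C\,(N(u)+\log n)\qquad\text{for all }u\in\mr .
\]
\end{lemma}
\begin{proof}
With sufficient probability, all copies of $V$ are bounded in absolute value
by $U:=C\sqrt{\log n}$. Then only $|u|\le U+1$ matters. The shift
$g\mapsto g+hv_l$ maps the region where $l$ attains the maximum into itself.
It raises $V$ by $h$ and multiplies the density by $\exp(-hV-h^2/2)$. Summing
over $l$, we get $\mpr(u-h\le V<u)\le2\mpr(V\ge u)$ for $|u|\le U+2$. By
Chernoff's bound, $N(u)\le2\me N(u)+C\log n$ and
$\me N(u)\le2N(u)+C\log n$ hold, with sufficient probability, for all
$u\in h\mathbb Z\cap[-U-2,U+2]$. Round $u$ up to this grid and compare eight
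consecutive steps.
\end{proof}

\paragraph{Coordinates}
By symmetry, we assume $b^0_j>0$ for $j\in J_0$. These entries are of order
$\sqrt n$. Set
\[
\bar\rho:=\eta\rho=\sqrt{1-\rho^2},\qquad
q:=\frac{1-\rho}{\bar\rho}=\frac{\bar\rho}{1+\rho}
=\sqrt{\frac{1-\rho}{1+\rho}},\qquad T:=\sqrt{2\log(pm)},
\]
\[
\tau_c^2:=2\log(mn^{-1/3}),\qquad\tau_1^2:=2\log(m\eta^2),\qquad
\tau_2^2:=2\log\frac{m}{1+\eta\sqrt n}.
\]
We use $\tau_1$ only if $\eta\ge\eta_c$. The three numbers
$\tau_c,\tau_1,\tau_2$ are then of order $\sqrt{\log n}$. Also, $q$ is of
order $\eta$, with $q/\eta\to1/2$ as $\eta\to0$, and
\begin{equation}\label{eq:crit}
t_\eta=\max\{T,\tau_1/q\},\qquad \eta_c^3=2s\tau_c^3/\|b^0\|_1 .
\end{equation}
{\it Group} $j$ consists of $x_j$ (index $k=0$) and its copies. Let $\Psi$ be
the matrix with columns $\psi_{j0}:=x_j$ and $\psi_{jk}:=g_{jk}$ for
$k\ge1$. Write $a_{jk}=(\rho x_j+\bar\rho g_{jk})/\omega_{jk}$. For any
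solution $b$ of the expanded Lasso, put $c_{j0}:=b_{j0}$ and
$c_{jk}:=b_{jk}/\omega_{jk}$. Then $e=\Psi z$, where
$z_j=(\alpha_j,\gamma_{j1},\dots,\gamma_{jm})$ is given by
\begin{equation}\label{eq:z}
\gamma_{jk}=\bar\rho\,c_{jk},\qquad
b^0_j+\alpha_j=c_{j0}+\eta^{-1}\sum_{k\ge1}\gamma_{jk}.
\end{equation}
Write $x_j=g_{j0}/\|g_{j0}\|$ with $g_{j0}$ distributed like the other
$g_{jk}$. The variables $\xi_{jk}:=\sqrt n\ip{g_{jk}}{\epsilon}/\|\epsilon\|$,
$k\ge0$, are independent and standard normal. For $v\in\mr^{m+1}$, let
\[
|v|_*:=\max\Big\{|v_0|,\ \max_{k\ge1}|\rho v_0+\bar\rho v_k|\Big\}
\le\min\{\|v\|,\sqrt2\|v\|_\infty\},\qquad M_j:=|\xi_j|_* .
\]

\paragraph{The Good Event}
The following statements hold with probability tending to one, and we assume
them from now on.
\begin{itemize}
\item[(E1)] $\|\Psi_I^T\Psi_I-\mathrm{Id}\|_{\rm op}\le\delta:=n^{-0.31}$
whenever $|I|\le n^{0.36}$.
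\item[(E2)] For all indices, $|\omega_{jk}-1|\le C\bar\rho\sqrt{\log n/n}$,
$|\ip{\psi_i}{\epsilon}-\xi_i|\le n^{-0.4}$, $|\xi_i|\le C\sqrt{\log n}$,
$|\xi_{j0}|\le\sqrt{2\log p}$ and $M_j\le T$. For $j\in J_0$,
$|\xi_{j0}|\le(\log n)^{1/4}$.
\item[(E3)] The conclusion of Lemma~\ref{lem:count} holds for $(M_j)_j$ and,
for each $j$, for $(\xi_{jk})_{k\ge1}$ and $(-\xi_{jk})_{k\ge1}$.
\item[(E4)] Define $u_0$ by $m\bar\Phi(u_0)=(\log n)^{7/4}$. Uniformly over
$j\in J_0$, both signs, $\sqrt{\log n}\le u\le u_0$ and all $\xi'$ with
$\|\xi'-\xi\|_\infty\le n^{-0.1}$,
\[
W_l(u):=\sum_{k\ge1}(\pm\xi'_{jk}-u)_+^l
=(l+o(1))\,\frac{m\bar\Phi(u)}{u^l},\qquad l=1,2 .
\]
\item[(E5)] $\#\{j\notin J_0:M_j\ge u\}\ge p\,\mpr(M_1\ge u)/2$ at the
finitely many deterministic levels $u$ used below. At each of them, the right
side tends to infinity.
\end{itemize}
Indeed, (E1) follows from (F1) and a union bound, (E2) from normal and
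$\chi^2$ tail bounds, (E3) from a union bound, and (E5) from Chebyshev's
inequality. For (E4), first take $\xi'=\xi$. The mean of $W_l(u)$ has the
stated form, and its variance is at most $C(\me W_l(u))^2/(m\bar\Phi(u))$.
Apply Chebyshev's inequality with relative accuracy $(\log n)^{-1/10}$ at the
$O((\log n)^{3/2})$ points of $h\mathbb Z$ within $2h$ of the interval.
Monotonicity then covers all $u$ and $\xi'$, because
$\bar\Phi(u+h)/\bar\Phi(u)\to1$ uniformly. Note that
$u_0=(1+o(1))\sqrt{2\log m}$, and that
\begin{equation}\label{eq:top}
W_1(u)=O((\log n)^{5/4})\quad\text{and}\quad W_2(u)=o(\log n)
\qquad\text{for }u\ge u_0 .
\end{equation}

\paragraph{Solutions with Small Error}
We call $t$ {\it admissible} if $\PE(t)\le n^{0.34}$. Define $d$ by
$d_{j0}:=\ip{x_j}{r}$ and $\rho d_{j0}+\bar\rho d_{jk}:=\ip{a_{jk}}{r}$, and
set
\[
\xi':=d+z,\qquad \tau_j^\pm:=(t\mp\rho d_{j0})/\bar\rho\ \ge\ qt .
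\]
The optimality conditions say that $|d_j|_*\le t$, that
$d_{j0}=t\operatorname{sign}(c_{j0})$ if $c_{j0}\ne0$, and that
$d_{jk}=\pm\tau_j^\pm$ if $\pm\gamma_{jk}>0$. Hence
\begin{equation}\label{eq:soft}
\gamma_{jk}=(\xi'_{jk}-\tau_j^+)_+-(-\xi'_{jk}-\tau_j^-)_+ .
\end{equation}
Since $\bar\rho(d_{jk}-\ip{g_{jk}}{r})=(1-\omega_{jk})\ip{a_{jk}}{r}$, (E2)
gives
\begin{equation}\label{eq:pert}
\begin{split}
d_i&=\ip{\psi_i}{\epsilon}-\ip{\psi_i}{e}+O\big(t\sqrt{\log n/n}\big),\\
\xi'_i&=\ip{\psi_i}{\epsilon}-\big((\Psi^T\Psi-\mathrm{Id})z\big)_i
+O\big(t\sqrt{\log n/n}\big).
\end{split}
\end{equation}

\begin{lemma}\label{lem:struct}
Uniformly over admissible $t$ and over all solutions, the following holds.
\begin{enumerate}
\item[(a)] $\|z\|_0\le n^{0.35}$, $\PE(t)=(1+o(1))\|z\|^2$,
$\|\xi'-\xi\|_\infty\le n^{-0.1}$, and $\sqrt{\log n}\le t\le2n^{0.17}$.
\item[(b)] Let $j\notin J_0$. If $M_j\le t-1$, then $z_j=0$. If
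$M_j\ge t+1$, then $\|z_j\|^2\ge1/2$.
\item[(c)] Let $j\in J_0$. Then $\alpha_j=-(1+o(1))t$. If $x_j$ is selected,
then $\tau_j^+=qt$. If $\eta\ge n^{-0.1}$, then $x_j$ is selected.
\item[(d)] Let $j\in J_0$ and $\eta<n^{-0.1}$. Then all $c_{jk}\ge0$, and
$\tau_j^+\ge(1-o(1))\tau_2$. If $x_j$ is not selected, then
$\|\gamma_j\|^2=(2+o(1))\eta b^0_j/\tau_2+o(\log n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) and (b). The fit is not zero, because $\|\mu\|^2$ is of order $n$. Some
column therefore has inner product $\pm t$ with $r$, and
$t\le\|e\|+C\sqrt{\log n}\le2n^{0.17}$.

Call an index $i$ exceptional if $|\ip{\psi_i}{e}|>h$. Let $E_j$ be the number
of such indices in group $j$, and $E:=\sum_jE_j$. By (E1), any set $I$ of at
most $n^{0.36}$ exceptional indices has $|I|h^2\le2\|e\|^2$. So
$E\le2n^{0.34}\log^2n$. By \eqref{eq:pert}, all other indices satisfy
$|d_i-\xi_i|\le2h$.

A group with $E_j=0$ has $M_j\le t+3h$. If it also contains an active column,
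it has $M_j\ge t-3h$. By (E3), at most $C(E+\log n)$ groups contain an active
column. Within group $j$, a copy that is not exceptional has
$\xi_{jk}\le\tau_j^++2h$, and it has $\xi_{jk}\ge\tau_j^+-2h$ if its
coefficient is positive. By (E3), at most $C(E_j+\log n)$ copies have a
positive coefficient, and the same holds for negative ones. Altogether,
$\|z\|_0\le C(E+\log n)\log n\le n^{0.35}$. Now (E1) and \eqref{eq:pert} give
the second and third claims in (a).

For $j\notin J_0$, the optimality conditions give
$\ip{z_j}{d_j}=t\|c_j\|_1$, while $\ip{z_j}{\xi_j'}\le|\xi'_j|_*\|c_j\|_1$.
So $\|z_j\|^2\le(|\xi'_j|_*-t)\|c_j\|_1$. On the other hand,
$\|z_j\|\ge|\xi'_j|_*-t$. This proves (b). By (E5), at least $n^{1/2-o(1)}$
groups have $M_j\ge\sqrt{\log n}+1$. Admissibility and (b) thus force
$t\ge\sqrt{\log n}$.

(c) and (d). We have $b_j^0+\alpha_j=(1+o(1))b^0_j$. If $\eta\ge n^{-0.1}$,
then $\|\gamma_j\|_1/\eta\le2n^{0.175+0.17+0.1}=o(\sqrt n)$. So $c_{j0}>0$ by
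\eqref{eq:z}, and $d_{j0}=t$.

Now let $\eta<n^{-0.1}$. By \eqref{eq:z}, some coefficient in the group is
positive. If it is $c_{j0}$, then $d_{j0}=t$. If it belongs to copy $k$, then
$t\le\rho d_{j0}+\bar\rho\xi'_{jk}$. In both cases, $d_{j0}=t-o(1)$. This
excludes $c_{j0}<0$. It also gives $\tau_j^-\ge t/\eta$, which excludes
$\gamma_{jk}<0$ by \eqref{eq:soft}. As $\alpha_j=\xi'_{j0}-d_{j0}$, all of
(c) follows.

It remains to prove the last two claims in (d). By \eqref{eq:z} and
\eqref{eq:soft},
\[
\|\gamma_j\|^2=W_2(\tau_j^+),\qquad
W_1(\tau_j^+)=\eta\,(b_j^0+\alpha_j-c_{j0}).
\]
Since $W_2(\sqrt{\log n})\ge n^{1/2-o(1)}$, we have
$\tau_j^+\ge\sqrt{\log n}$. If $\tau_j^+>u_0$, both claims follow from
$u_0\ge(1-o(1))\tau_2$ and \eqref{eq:top}. If $\tau_j^+\le u_0$, then (E4)
gives $1\le W_1(\tau_j^+)=m\exp(-(\tau_j^+)^2/2)\,n^{o(1)}$. Hence
$\tau_j^+\ge(1-o(1))\tau_2$, and $\tau_j^+=(1+o(1))\tau_2$ if $c_{j0}=0$.
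Finally, $W_2(\tau_j^+)=(2+o(1))W_1(\tau_j^+)/\tau_j^+$ by (E4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $\kappa\in(0,1/10)$. For (i) and (ii), we let $\kappa\to0$ at the end.
If some $t$ is admissible, then a minimizer $t^*$ of $\PE$ exists and is
admissible, by continuity and Lemma~\ref{lem:struct}(a).

{\it Step 1: the initial Lasso.} Let
$(1+\kappa/2)\sqrt{2\log p}\le t\le n^{0.17}$, and let $\hat b$ be supported
on $J_0$ with
\[
\hat b_{J_0}=b^0_{J_0}+(X_{J_0}^TX_{J_0})^{-1}
(X_{J_0}^T\epsilon-t\mathbf 1).
\]
These entries are positive, and $\ip{x_j}{\hat r}=t$ for $j\in J_0$. By (E1)
and (E2), $\ip{\psi_i}{\hat r}=\xi_i+o(1)$ for all other indices. So $\hat b$
solves the initial Lasso, and its prediction error is $(1+o(1))st^2$.
Moreover, for a constant $C_2$ that we may take large,
\begin{equation}\label{eq:start}
|\ip{a_{jk}}{\hat r}|\le\rho t+C_2\bar\rho\sqrt{\log n}
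\qquad\text{for all }j,k.
\end{equation}

{\it Step 2: upper bound in (i).} Let $t_1:=C_2\sqrt{\log n}/q$, so that
$2t_\eta\le t_1=O(n^{1/6})$. By \eqref{eq:start}, the initial solution at
$t_1$ also solves the expanded Lasso. Hence $t_1$ is admissible.

Let $t\in[(1+\kappa)t_\eta,t_1]$ be admissible. By
Lemma~\ref{lem:struct}(b), $z_j=0$ for $j\notin J_0$. For $j\in J_0$, we have
$\tau_j^\pm\ge qt\ge\tau_1\ge\sqrt{\log n}$. So \eqref{eq:soft}, (E4) and
\eqref{eq:top} give
\[
\|\gamma_j\|^2\le Cm\exp(-\tau_1^2/2)+o(\log n)
=C\eta^{-2}+o(\log n)=o(t^2).
\]
Thus $\PE(t)=(1+o(1))st^2=O(n^{1/3})$. By continuity, the admissible points
of the interval form a nonempty, closed and relatively open set. All its
points are therefore admissible, and
\begin{equation}\label{eq:up}
\PE(t^*)\le(1+o(1))(1+\kappa)^2st_\eta^2 .
\end{equation}
As $\PE(t^*)\ge(1-o(1))s(t^*)^2$ by Lemma~\ref{lem:struct}(c), we obtain
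$t^*\le(1+\kappa+o(1))t_\eta$.

{\it Step 3: lower bound in (i), and (iii).} Let $t\le(1-\kappa)t_\eta$ be
admissible. There are three cases.

First, suppose $t_\eta=T>\tau_1/q$. Then $\eta$ is bounded away from zero,
and $\log m\le\bar\rho^2\log(pm)+O(1)$ because $q\le\bar\rho$. Equivalently,
$\rho^2\log(pm)\le\log p+O(1)$. Set $\vartheta:=1-\kappa/2$. We have
$M_j\ge\vartheta T$ if $\xi_{j0}\ge\vartheta\rho T$ and some
$\xi_{jk}\ge\vartheta\bar\rho T$. Hence
\[
p\,\mpr(M_1\ge\vartheta T)\ge n^{-o(1)}
\min\big\{p\,(pm)^{-\vartheta^2\rho^2},\ (pm)^{1-\vartheta^2}\big\}
\ge n^{\kappa/2}.
\]
By (E5) and Lemma~\ref{lem:struct}(b), $\PE(t)\ge n^{\kappa/3}t_\eta^2$.

Second, suppose $t_\eta=\tau_1/q$ and some relevant $x_j$ is selected. Then
$\tau_j^+=qt\le(1-\kappa)\tau_1$. Since $m\eta^2\ge n^{2/3}$, (E4) gives
\[
\|\gamma_j\|^2\ge W_2((1-\kappa)\tau_1)
\ge\eta^{-2}(m\eta^2)^{2\kappa-\kappa^2}n^{-o(1)}\ge\eta^{-2}n^\kappa .
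\]
Again, $\PE(t)\ge n^{\kappa/3}t_\eta^2$.

Third, suppose $t_\eta=\tau_1/q$ and no relevant variable is selected. Then
$\eta<n^{-0.1}$. By Lemma~\ref{lem:struct}(d) and \eqref{eq:crit},
\begin{equation}\label{eq:ratio}
\frac{\PE(t)}{st_\eta^2}\ge(1-o(1))
\frac{2\eta\|b^0\|_1/\tau_2}{4s\tau_1^2/\eta^2}
=(1-o(1))\Big(\frac\eta{\eta_c}\Big)^3\frac{\tau_c^3}{\tau_1^2\tau_2}.
\end{equation}
The last fraction is bounded away from zero, and it tends to one along
subsequences on which $\eta/\eta_c$ is bounded. So the right side has a lower
limit larger than one, which does not depend on $\kappa$.

For small $\kappa$, each case is incompatible with \eqref{eq:up}. Hence
$t^*\ge(1-\kappa)t_\eta$, and both equivalences in (i) follow. They imply
$\|\gamma_j\|^2=o(t_\eta^2)$ at $t^*$. An unselected relevant variable would
give $\|\gamma_j\|^2\ge ct_\eta^2$ by the computation in \eqref{eq:ratio}.
This completes (i). For fixed $\eta$, the third case does not occur, and
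inadmissible $t$ have $\PE(t)>n^{0.34}$. This proves (iii).

{\it Step 4: no relevant variable is selected in (ii).} Let
$t_0:=(1+\kappa)\sqrt{2\log p}$. By \eqref{eq:start}, the initial residual at
$t_0-C_2\eta\sqrt{\log n}$ is $t_0$-feasible for $A$. As in \eqref{eq:sand},
$\PE(t_0)\le C\log n+C\eta\sqrt{n\log n}$, so $t_0$ is admissible. By (E2),
$M_j\le\sqrt{2\log p}+o(1)$ for all $j$. Also $qt_0\to0$. Hence
Lemma~\ref{lem:struct} shows that, at $t_0$, the groups $j\notin J_0$ vanish,
no relevant variable is selected, and
\begin{equation}\label{eq:t0}
\PE(t_0)=(1+o(1))\big(st_0^2+2\eta\|b^0\|_1/\tau_2\big).
\end{equation}
If a relevant variable were selected at $t^*$, then
$qt^*\ge(1-o(1))\tau_2$, and so $\PE(t^*)\ge(4-o(1))s\tau_2^2/\eta^2$. This
would exceed \eqref{eq:t0}. Indeed, $t_0=o(\tau_2/\eta)$, and
\[
\frac{2\eta\|b^0\|_1/\tau_2}{4s\tau_2^2/\eta^2}
=\Big(\frac{\eta\,\tau_c}{\eta_c\,\tau_2}\Big)^3
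\]
has an upper limit below one, since $\tau_2\ge(1-o(1))\tau_c$. So no relevant
variable is selected at $t^*$, and
\begin{equation}\label{eq:tstar}
\PE(t^*)\ge(1-o(1))\big(s(t^*)^2+2\eta\|b^0\|_1/\tau_2\big).
\end{equation}

{\it Step 5: location of $t^*$ in (ii).} The second term in \eqref{eq:t0} can
be much larger than the first, so we must show that it hardly changes with
$t$. Let $z,\xi'$ belong to $t^*$, and let $z^\circ,\xi^\circ$ be the same
vectors at $t_0$. Let $F$ and $F^\circ$ be the squared norms of $z$ and
$z^\circ$ after the coordinates $\gamma_{jk}$, $j\in J_0$, are removed. Then
$F^\circ=(1+o(1))st_0^2$ and $F\ge(1-o(1))s(t^*)^2$. Set
\[
\Delta:=\|z-z^\circ\|+t^*+t_0=O(n^{0.17}).
\]
Fix $j\in J_0$, and restrict all vectors to the set $I$ of copies of $x_j$
that are active at $t^*$ or at $t_0$. By \eqref{eq:pert} and (E1),
$\|\xi'_I-\xi^\circ_I\|\le C\delta\Delta$. By \eqref{eq:z} and
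\eqref{eq:soft}, $\gamma_j$ is the Euclidean projection of $\xi'_I$ onto the
simplex $\{\gamma\ge0:\sum_k\gamma_k=\eta(b_j^0+\alpha_j)\}$. Let $\bar\gamma$
be the projection of $\xi_I^\circ$ onto the same simplex. Then
$\|\gamma_j-\bar\gamma\|\le C\delta\Delta$. The vectors $\bar\gamma$ and
$\gamma_j^\circ$ arise by thresholding the same vector, so one of them
dominates the other in every coordinate. Hence
\[
\|\bar\gamma-\gamma_j^\circ\|_1=\eta|\alpha_j-\alpha_j^\circ|\le\eta\Delta .
\]
We have $\|\gamma_j\|\le2n^{0.17}$,
$\|\gamma^\circ_j\|_\infty\le C\sqrt{\log n}$ and $\eta\le n^{-0.16}$.
Consequently, $\|\gamma_j-\gamma_j^\circ\|=o(\Delta)$ and
\[
\big|\|\gamma_j\|^2-\|\gamma_j^\circ\|^2\big|
\le C\delta\Delta\,n^{0.17}+\eta\Delta\big(C\sqrt{\log n}+\eta\Delta\big)
=o(\Delta).
\]
By (E1), the quadratic form of $\Psi^T\Psi-\mathrm{Id}$ changes between $z$
and $z^\circ$ by at most $\delta\|z-z^\circ\|\|z+z^\circ\|=o(\Delta)$.
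Therefore
\[
0\ge\PE(t^*)-\PE(t_0)=F-F^\circ+o(\Delta),\qquad
\Delta\le C\big(\sqrt F+\sqrt{F^\circ}\big).
\]
It follows that $F\le(1+o(1))st_0^2$, and so $t^*\le(1+o(1))t_0$. By (E5), at
least $n^\kappa$ groups $j\notin J_0$ have
$M_j\ge(1-\kappa)\sqrt{2\log p}+1$. Since $F=O(\log n)$,
Lemma~\ref{lem:struct}(b) forces $t^*\ge(1-\kappa)\sqrt{2\log p}$. Together
with \eqref{eq:t0} and \eqref{eq:tstar}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enet}]
After rescaling, the objective is
$\frac12\|y-Ab\|^2+t\|b\|_1+\frac{t_2}2\|b\|^2$ with $t=2T$ and
$t_2=m/\sqrt n$. Let $\bar g_j:=m^{-1}\sum_{k\ge1}g_{jk}$. With probability
tending to one, (E1) and (E2) hold, $\|A^T\epsilon\|_\infty\le t$,
$\|\epsilon\|=(1+o(1))\sqrt n$, $\|\bar g_j\|\le2/\sqrt m$ for $j\in J_0$,
and, by (F1), the matrix $(g_{jk})_{j\in J_0,k\ge1}$ has operator norm at most
$C\sqrt{m/n}$.

Let $b$ minimize the objective among the vectors supported on the groups
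$j\in J_0$, and let $e$ and $r$ be its error and residual. We compare it with
the vector $\bar b$ that has entries $b^0_j\omega_{jk}/(\rho m)$ on the copies
in these groups. This vector satisfies
$\|A\bar b-\mu\|=\eta\|\sum_jb_j^0\bar g_j\|\le C$,
$\|\bar b\|_1\le C\sqrt n$ and $\|\bar b\|^2\le Cn/m$. Hence
\[
\|e\|^2+t_2\|b\|^2\le\|A\bar b-\mu\|^2+4t\|\bar b\|_1+t_2\|\bar b\|^2
\le Ct\sqrt n .
\]
So $\|b\|^2\le Ctn/m$ and $\|r\|=(1+o(1))\sqrt n$. By the operator norm
bound, the distance of $e$ from the span of $X_{J_0}$ is at most $C\sqrt t$.

For $j\in J_0$, optimality gives $|\ip{a_{jk}}{r}|\le t+t_2|b_{jk}|$. We
multiply by $\omega_{jk}$ and average over $k$ to obtain
\[
|\rho\ip{x_j}{r}+\bar\rho\ip{\bar g_j}{r}|
\le2t+2t_2\|b\|/\sqrt m\le Ct .
\]
Since $|\ip{\bar g_j}{r}|\le C$ and $\rho$ is bounded away from zero,
$|\ip{x_j}{e}|\le Ct$ for $j\in J_0$. By (E1), the projection of $e$ onto the
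span of $X_{J_0}$ has norm at most $Ct$. Thus $\|e\|^2=O(\log n)$.

Finally, each column in the other groups is uniform on the unit sphere and
independent of $r$. With probability tending to one, all their inner products
with $r$ are at most $(1+o(1))T<t$ in absolute value. So $b$ is also the
unique unrestricted minimizer.
\end{proof}

\end{document}
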